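# A Sharp Discrepancy Bound for Translates of a Planar Convex Body, and the Cramér–von Mises Statistic of a Convex Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** The origin-invariant Cramér–von Mises statistic on the cube is a multiple of the mean square discrepancy over translates of the cube. This description gives an affine-invariant statistic on any convex window. We bound such discrepancies from below in the plane. Let $K,W\subset\mathbb R^2$ be convex bodies. For any $n$ points in $W$, the mean square discrepancy over all translates of $K$, including those that cross the boundary of $W$, is at least $c(\log n+\kappa_n)$. Here $\kappa_n$ is the infimum, over convex polygons $P\supset K$, of the number of sides of $P$ plus $n|P\setminus K|/|W|$. The constant depends only on the relative size and shape of the two bodies, and it is absolute when $K=W$. Thus Roth's logarithmic bound holds for every planar convex body without dilations or rotations. For every $n$ and every possible order of magnitude of $\kappa_n$, the bound is attained up to a constant by a suitable polygon $K=W$. If $K$ has a $C^2$ boundary of positive curvature, the minimum has order $\sqrt n$.

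## 1 Introduction

The Cramér–von Mises (CvM) statistic of $n$ points in an interval is never smaller than $1/(12n)$, and equally spaced points attain this value. In terms of counts, the mean square discrepancy can therefore stay bounded as $n$ grows. Roth [14] proved that this is impossible for corner rectangles in a square, where the mean square is at least $c\log n$. Davenport [6] showed that the order is correct.

Zimmerman [16] averaged the bivariate CvM functional over the four corners to test complete spatial randomness (CSR). Mandap [11] studied the corresponding average $\bar\omega_d^2$ over the $2^d$ corners of a cube, and reported that regular patterns fall in its lower tail. The same quantity is the average squared discrepancy of Clément, Kirk, Owen and Rusch [5].

These constructions appear to need a rectangular window. However, the boxes anchored at the corners of a cube $W$ are exactly the sets $W\cap(W+t)$, which make sense for every convex window. We ask how small the resulting statistic can be, and whether some window escapes Roth's bound.

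This is a discrepancy problem for the translates of a single convex set. The known theorems for general planar convex sets, beginning with Beck [1], also allow the set to be dilated. Dilation averages away the zeros of its Fourier transform, and on the torus it cannot be omitted [4, 15]. For example, the $m\times m$ grid has discrepancy zero for almost every translate of a square whose side is a multiple of $1/m$. We show that in a bounded planar window translates are enough. The contributions are:

1. **A statistic for convex windows.** In every dimension, translates of the window define an affine-invariant extension of $\bar\omega_d^2$ (Proposition 2.1). This part is elementary.
2. **Roth's bound without dilations.** For any two planar convex bodies $K,W$ and any $n$ points in $W$, the mean square discrepancy over all translates of $K$ is at least $c(\log n+\kappa_n)$. The term $\kappa_n$ measures the cost of approximating $K$ by a polygon. The constant is absolute when $K=W$ (Theorem 3.1).
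3. **Sharpness of both terms.** For $n\ge2$ and $1\le k\le n^{1/3}$, some polygon $K=W$, depending on $n$ and $k$, has $\kappa_n\asymp k$ and minimal mean square discrepancy of order $\log n+k$ (Theorem 3.8).
4. **Curved bodies.** For a planar $C^2$ body $K$ of positive curvature, the minimum has order $\sqrt n$ (Theorem 3.9).

The proof writes the Fourier transform of a planar convex body as two boundary integrals whose integrands have nonnegative real part. Different arcs of the boundary then give lower bounds that can be added. The bounds that produce the logarithm still have zeros. We overcome these by working near the edge of the window, where the corresponding difference operators act as the identity.

## 2 Preliminaries and notation

### 2.1 Translates of the window

A convex body is a compact convex set with nonempty interior, and $|\cdot|$ denotes volume when applied to a set. Given convex bodies $K,W\subset\mathbb R^d$ and points $X_1,\dots,X_n\in W$, not necessarily distinct, put
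$$
\lambda=\frac n{|W|},\qquad \mu=\sum_{i=1}^n\delta_{X_i}-\lambda\mathbf 1_W\,dx,\qquad
D=D(K,W)=\frac1{|W|}\int_{\mathbb R^d}\mu(K+t)^2\,dt .
$$
The CvM statistic of the window is $\omega_W^2=n^{-2}D(W,W)$. Let $g_W(z)=|W\cap(W+z)|$ be the covariogram of $W$.

**Proposition 2.1.** *The statistic $\omega_W^2$ is affine invariant, and*
$$
\omega_W^2=\frac1{n^2|W|}\iint g_W(x-y)\,d\mu(x)\,d\mu(y).
$$
*For $W=[0,1]^d$ it equals $2^d\bar\omega_d^2$. Under CSR, $n\omega_W^2$ converges in law to a weighted sum of independent $\chi_1^2$ variables. Under any other iid law on $W$, it tends to infinity almost surely.*

*Proof.* The first two assertions follow from a change of variables and Fubini's theorem. For the cube, the $j$th side of $W\cap(W+t)$ is $[t_j,1]$ when $0\le t_j\le1$, and $[0,1+t_j]$ when $-1\le t_j<0$. Each sign pattern of $t$ thus gives one corner functional.

The limit law follows from the central limit theorem in $L^2(dt)$. If the sampling law $P$ differs from the uniform law $P_0$, the Fourier transform of $(P-P_0)*\mathbf 1_{-W}$ is a product of two nonzero entire functions. The strong law in $L^2(dt)$ then gives $\omega_W^2$ a positive limit. ∎

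### 2.2 Regular pairs and the polygonal cost

From now on $d=2$. Define
$$
\kappa_n=\kappa_n(K,W)=\inf\bigl\{\operatorname{sides}(P)+\lambda|P\setminus K| : P\supset K\text{ a convex polygon}\bigr\}.
$$
Call $(K,W)$ *$R$-regular* if, after one invertible affine map is applied to both, each body contains a disc of radius $1$ and has diameter at most $R$. Every pair is $R$-regular for some $R$. By John's theorem, $(W,W)$ is always $4$-regular.

Both $D$ and $\kappa_n$ are affine invariant, so we assume that the map has been applied. Unless stated otherwise, the positive constants $c,C$ depend only on $R$ and may change from line to line. The notation $\asymp$ means comparability up to such constants. In particular, $\lambda\asymp n$.

### 2.3 Two Fourier inequalities

With $\widehat f(\xi)=\int e^{-i\xi\cdot x}f(x)\,dx$, Plancherel's theorem gives
$$
D\asymp\int|\widehat\mu|^2\,|\widehat{\mathbf 1_K}|^2\,d\xi. \tag{1}
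$$
The first lemma is a Euclidean form of the Cassels–Montgomery inequality [12].

**Lemma 2.2.** *If $B$ is a parallelogram centred at $0$ with $|B|\ge64\pi^2\lambda$, then $\int_B|\widehat\mu|^2\ge n|B|/8$.*

*Proof.* Let $k$ be the product Fejér kernel adapted to $B$. Then $k\ge0$, $\int k=1$, $0\le\widehat k\le\mathbf 1_B$ and $k(0)=|B|/(16\pi^2)$. Discarding nonnegative terms,
$$
\frac1{4\pi^2}\int_B|\widehat\mu|^2\ge\iint k(x-y)\,d\mu(x)\,d\mu(y)\ge nk(0)-2n\lambda\ge\tfrac12nk(0).\qquad∎
$$

A positive function $V$ on $\mathbb R^2$ is *moderate* if $V(\xi+\zeta)\le C(1+|\zeta|)^CV(\xi)$ for all $\xi,\zeta$. For a family of such functions the constant is required to be uniform. Sums and integrals over such a family are moderate with the same constant.

We use the Logvinenko–Sereda theorem [10] in the following form. Suppose that a measurable set $E$ has area at least $\gamma>0$ in every unit disc. Then every $f\in L^2(\mathbb R^2)$ whose support has diameter at most $R'$ satisfies $\int|\widehat f|^2\le C(\gamma,R')\int_E|\widehat f|^2$.

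**Lemma 2.3.** *Let $V$ be moderate. If $E=\{|\widehat{\mathbf 1_K}|\ge cV\}$ has area at least $c$ in every unit disc, then $\int|\widehat\mu|^2V^2\le CD$.*

*Proof.* Let $\psi$ be the Fourier transform of a fixed nonzero smooth function supported in the unit disc. For each $\zeta$, apply the theorem to $\widehat f(\xi)=\widehat\mu(\xi)\psi(\xi-\zeta)$. Multiply by $V(\zeta)^2$ and integrate in $\zeta$. Since $\int V(\zeta)^2|\psi(\xi-\zeta)|^2d\zeta\asymp V(\xi)^2$, we obtain $\int|\widehat\mu|^2V^2\le C\int_E|\widehat\mu|^2V^2$. Now use (1). ∎

## 3 Main results

### 3.1 The lower bound

**Theorem 3.1.** *For every $R$ there is $c_R>0$ with the following property. If $(K,W)$ is an $R$-regular pair of planar convex bodies and $n\ge1$, then any $n$ points in $W$ satisfy*
$$
D(K,W)\ge c_R\bigl(\log n+\kappa_n(K,W)\bigr).
$$
*In particular, $n^2\omega_W^2\ge c_4(\log n+\kappa_n(W,W))$ for every planar convex window $W$.*

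Since $\mu(K+t)$ vanishes for $t\notin W-K$, some translate has $|\mu(K+t)|\ge c\sqrt{\log n+\kappa_n}$.

The proof occupies Sections 3.2–3.5. We may assume that $K$ has a $C^2$ boundary of positive curvature. Indeed, take such bodies $K_j\supset K$ converging to $K$, and replace $R$ by $R+1$. Then
$$
\|\mu*\mathbf 1_{-K_j}-\mu*\mathbf 1_{-K}\|_2\le2n|K_j\setminus K|^{1/2},\qquad
\kappa_n(K,W)\le\kappa_n(K_j,W)+\lambda|K_j\setminus K|,
$$
so the bound passes to the limit. No constant in the proof depends on the curvature.

Put $u(\alpha)=(\cos\alpha,\sin\alpha)$ and $\tau(\alpha)=u(\alpha+\pi/2)$, with angles taken modulo $2\pi$. Let $x(\alpha)$ be the point of $\partial K$ with outer normal $u(\alpha)$. Let $S$ be arc length, regarded as a measure in $\alpha$, so that $dx(\alpha)=\tau(\alpha)\,dS(\alpha)$. Its total mass lies between $2\pi$ and $\pi R$.

### 3.2 A boundary formula with positive real part

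Write $\xi=\rho u(\varphi)$ with $\rho>0$. Define the depth and the width
$$
s(\alpha)=u(\varphi)\cdot\bigl(x(\varphi)-x(\alpha)\bigr),\qquad w=s(\varphi+\pi)\in[2,R].
$$
Then $0\le s\le w$ and $ds=\sin(\alpha-\varphi)\,dS$. Let $s_0(\alpha)=0$ on the half-circle $|\alpha-\varphi|<\pi/2$, and $s_0(\alpha)=w$ on the other half. Set
$$
G(\xi)=\int_{|\alpha-\varphi|<\pi/2}\frac{1-e^{i\rho s(\alpha)}}{\sin^2(\alpha-\varphi)}\,d\alpha,\qquad
M(\xi)=\frac{1+|G(\xi)|+|G(-\xi)|}{|\xi|^2}.
$$

**Lemma 3.2.** *For every $\delta>0$ there is $c_\delta>0$, depending only on $\delta$ and $R$, such that $\{|\widehat{\mathbf 1_K}|<c_\delta M\}$ has area at most $\delta$ in every unit disc.*

*Proof.* By the divergence theorem,
$$
e^{i\xi\cdot x(\varphi)}\widehat{\mathbf 1_K}(\xi)=\frac i\rho\int e^{i\rho s}\cos(\alpha-\varphi)\,dS
=\frac1{\rho^2}\int\cot(\alpha-\varphi)\,d(e^{i\rho s}).
$$
Integrate by parts on each half-circle, using the primitive $e^{i\rho s}-e^{i\rho s_0}$. This primitive vanishes to second order at the pole of the cotangent, and the cotangent vanishes at the endpoints. Hence
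$$
f(\rho):=-\rho^2e^{i\xi\cdot x(\varphi)}\widehat{\mathbf 1_K}(\xi)
=\int_0^{2\pi}\frac{e^{i\rho s_0}-e^{i\rho s}}{\sin^2(\alpha-\varphi)}\,d\alpha
=G_1(\rho)+e^{i\rho w}G_2(\rho), \tag{2}
$$
where $G_1(\rho)=G(\xi)$ and $G_2(\rho)=\overline{G(-\xi)}$. For fixed $\varphi$, all three functions extend to entire functions of $\rho$. Another integration by parts gives
$$
\int_{|\alpha-\varphi|<\pi/2}\frac{s\,d\alpha}{\sin^2(\alpha-\varphi)}=\int_{|\alpha-\varphi|<\pi/2}\cos(\alpha-\varphi)\,dS\le R .
$$
It follows that $|G_j'(\rho)|\le Re^{R|\operatorname{Im}\rho|}$ for $j=1,2$.

Fix $\rho_0\ge0$ and put $H=1+|G_1(\rho_0)|+|G_2(\rho_0)|$. On the complex disc $|\rho-\rho_0|\le10$, both $|f|$ and $1+|G_1|+|G_2|$ are at most $CH$. We claim that
$$
\max_{|\rho-\rho_0|\le4}|f(\rho)|\ge cH. \tag{3}
$$

Since $w\ge2$, some $\rho\in[\rho_0,\rho_0+\pi]$ satisfies $|G_1(\rho_0)+e^{i\rho w}G_2(\rho_0)|=H-1$. At that point $|f(\rho)|\ge H-1-2\pi R$, which proves (3) for large $H$.

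For bounded $H$, observe that for real $\rho$, formula (2) gives
$$
\operatorname{Re}\Bigl(1+\frac iw\frac d{d\rho}\Bigr)^2f(\rho)
=\int_0^{2\pi}\frac{\mathbf 1\{s_0=0\}-(1-s/w)^2\cos\rho s}{\sin^2(\alpha-\varphi)}\,d\alpha .
$$
The right side is smallest at $\rho=0$. There it equals $2|K|/w^2$, because $f(\rho)=-|K|\rho^2+O(\rho^3)$. Cauchy's estimates now give $\max_{|\rho-\rho_0|\le1}|f|\ge c$. This proves (3).

The functions $f(\rho_0+\cdot)/H$ thus belong to a normal family none of whose limits vanishes identically. Such a limit has only finitely many zeros in $[-1,1]$. Consequently, the length of
$$
\{\rho\in[\rho_0-1,\rho_0+1]:|f(\rho)|<\varepsilon H\}
$$
tends to zero with $\varepsilon$, uniformly in $K$, $\varphi$ and $\rho_0$.

For a unit disc centred at $\zeta$, take $\rho_0=|\zeta|$ and integrate in polar coordinates. The disc subtends an angle at most $C/(1+|\zeta|)$, and the Jacobian is at most $1+|\zeta|$. This proves the lemma. ∎

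### 3.3 Adding the contributions of different arcs

Consider an angular interval $I=[\alpha_I-\theta,\alpha_I+\theta]$ with $\theta=\theta_I\le\theta_0:=1/(100R)$. Write $jI$ for its concentric dilate by the factor $j$, and put
$$
\ell_I=S(I),\qquad \|\xi\|_I=|\xi\cdot\tau(\alpha_I)|+\theta\,|\xi\cdot u(\alpha_I)|.
$$
For $j\ge1$ we have
$$
\theta|\xi|\le\|\xi\|_I\le2|\xi|,\qquad
\rho|\sin(\alpha-\varphi)|=|\xi\cdot\tau(\alpha)|\le j\|\xi\|_I\quad(\alpha\in jI). \tag{4}
$$
For $\theta\le\beta\le2\theta$, the chord $z_\beta=x(\alpha_I+\beta)-x(\alpha_I-\beta)$ satisfies $\ell_I/2\le|z_\beta|\le R$. Define
$$
A_I(\xi)=\int_\theta^{2\theta}\frac{1-\cos(\xi\cdot z_\beta)}{1+\|\xi\|_I^2}\,d\beta,\qquad
V_I(\xi)=\int_\theta^{2\theta}\frac{1-\cos(\xi\cdot z_\beta)+|z_\beta|^2}{1+\|\xi\|_I^2}\,d\beta .
$$
The functions $V_I$ are moderate, because $t\mapsto\sqrt{1-\cos t}$ is $1$-Lipschitz.

**Proposition 3.3.** *Let $I$ range over a finite, possibly empty, family of intervals as above. Let $\sigma_I$ be moderate functions such that*
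$$
\sum_{I:\,\alpha\in2I}\sigma_I(\xi)\le C\qquad\text{for all }\alpha,\xi. \tag{5}
$$
*If $V$ is moderate and $V\le C\bigl(M+\sum_I\sigma_IV_I\bigr)$, then*
$$
\int|\widehat\mu|^2V^2\le C'D,
$$
*where $C'$ depends only on $R$ and the constants in the hypotheses.*

*Proof.* Fix $\xi\ne0$ and put
$$
p(\alpha)=\frac1{\rho^2}\left(1+\frac{1-\cos\bigl(\rho(s(\alpha)-s_0(\alpha))\bigr)}{\sin^2(\alpha-\varphi)}\right).
$$
Then $\int_0^{2\pi}p=\rho^{-2}\bigl(2\pi+\operatorname{Re}G(\xi)+\operatorname{Re}G(-\xi)\bigr)\le2\pi M(\xi)$. For $\alpha_\pm=\alpha_I\pm\beta$, we claim that
$$
\frac{1-\cos(\xi\cdot z_\beta)}{1+\|\xi\|_I^2}\le C\bigl(p(\alpha_+)+p(\alpha_-)\bigr).
$$
If $s_0(\alpha_+)=s_0(\alpha_-)$, this follows from (4), the identity $\xi\cdot z_\beta=\rho(s(\alpha_-)-s(\alpha_+))$, and
$$
1-\cos(t-t')\le2(1-\cos t)+2(1-\cos t').
$$
Otherwise $\alpha_I$ is within $2\theta$ of $\varphi\pm\pi/2$. Then $\|\xi\|_I\ge\rho/2$, and $p\ge\rho^{-2}$ suffices.

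Integrating in $\beta$ gives $A_I(\xi)\le C\int_{2I}p$. By (5),
$$
A:=\sum_I\sigma_IA_I\le CM. \tag{6}
$$

Next, let $b(z)$ be the mean of $\cos(\xi\cdot z)$ over $|\xi|\le1$. For $|z|\le R$ we have $1+b(z)\ge c$ and $1-b(z)\ge c|z|^2$. The mean of $1-\cos(\xi\cdot z)$ over the unit disc centred at $\zeta$ is therefore
$$
\tfrac{1+b(z)}2\bigl(1-\cos(\zeta\cdot z)\bigr)+\tfrac{1-b(z)}2\bigl(1+\cos(\zeta\cdot z)\bigr)\ge c\bigl(1-\cos(\zeta\cdot z)+|z|^2\bigr).
$$
Put $U=\sum_I\sigma_IV_I$. By moderation, the mean of $A$ on this disc is at least $cU(\zeta)$, while $A\le U\le CU(\zeta)$ throughout the disc. Hence $A\ge cU$ on a subset of area at least $2\gamma$, for a constant $\gamma>0$.

On that subset, (6) gives $V\le CM$. After the exceptional set of Lemma 3.2 with $\delta=\gamma$ is removed, a set of area at least $\gamma$ remains on which $V\le C|\widehat{\mathbf 1_K}|$. Apply Lemma 2.3. ∎

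As a first application, take $V=(1+|\xi|)^{-2}\le M$. Lemma 2.2, used on a square of area $64\pi^2\lambda$, gives
$$
D\ge c\qquad(n\ge1). \tag{7}
$$

### 3.4 The logarithmic term

To an interval $I$ of half-length $\theta$, attach the rectangle
$$
Q_I=\{y:|y\cdot\tau(\alpha_I)|\le a,\ |y\cdot u(\alpha_I)|\le a\theta\},\qquad a=(8\lambda\theta)^{-1/2}.
$$
Thus $\lambda|Q_I|=1/2$, and $|y|\le2a$ on $Q_I$. Let $\phi_I$ be a linear rescaling of one fixed smooth even function, with $\mathbf 1_{Q_I/2}\le\phi_I\le\mathbf 1_{Q_I}$. Let $\nu_I$ be the law of the chord $z_\beta$ when $\beta$ is uniform on $[\theta,2\theta]$. Define
$$
F_I=\phi_I*\mu,\qquad T_I=(\delta_0-\nu_I)*(\delta_0-\nu_I)*F_I .
$$
The next lemma is where the edge of the window produces discrepancy.

**Lemma 3.4.** *If $\ell_I\ge64Ra$, then $\|T_I\|_2^2\ge c\,\ell_I$.*

*Proof.* We drop the subscript from $Q,\phi,F,T,\nu,\ell$. First,
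$$
\int_{t+3Q}F^2\ge\frac{|Q|}{64}\qquad\text{whenever }t+2Q\subset W. \tag{8}
$$
Indeed, if $t+2Q$ contains some $X_i$, then $F\ge1/2$ on $X_i+Q/2$. If it contains none, then $F=-\lambda\int\phi\le-1/8$ on $t+Q$.

Place the origin at the centre of a unit disc contained in $W$. Put $\eta=\ell/(16R)$, so that $4a\le\eta<1/4$. Consider the layer
$$
\Omega=\Bigl\{ry:\ y\in\partial W,\ \Bigl|\frac y{|y|}+\tau(\alpha_I)\Bigr|\le\frac1{4R},\ 1-2\eta\le r\le1-\eta\Bigr\}.
$$
Polar coordinates give $|\Omega|\ge c\ell$. Convexity gives $\Omega+2Q\subset W$.

Let $t=ry\in\Omega$. Choose a vector $q$ with $q\cdot y=1=\max_{x\in W}q\cdot x$. Then $|q|\le1$ and $q\cdot y/|y|\ge1/R$, so $-q\cdot\tau(\alpha)\ge1/(2R)$ on $2I$. Integrating against $dS$ shows that every $z$ in the support of $\nu$ or of $\nu*\nu$ satisfies
$$
-q\cdot z\ge\frac{\ell}{2R}=8\eta .
$$
For $x\in t+3Q$, it follows that $q\cdot(x-z)\ge1+6\eta-6a>1+2a$. Hence $x-z$ lies outside $W+Q$, which contains the support of $F$.

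We have shown that $T=F$ on $\Omega+3Q$. Integrating (8) over $t\in\Omega$ gives
$$
\|T\|_2^2\ge\frac1{9|Q|}\int_\Omega\int_{t+3Q}F^2\ge\frac{|\Omega|}{576}.\qquad∎
$$

**Proposition 3.5.** *We have $D\ge c\log n$.*

*Proof.* By (7), we may assume that $n$ is large. For each $\theta=\pi2^{-j}\in[n^{-1/4},\theta_0]$, partition the circle into $2^j$ intervals of half-length $\theta$. We use all these intervals together.

Jensen's inequality and the smoothness of $\phi_I$ give
$$
|1-\widehat{\nu_I}(\xi)|^2\le\frac2\theta(1+\|\xi\|_I^2)A_I(\xi),\qquad
|\widehat{\phi_I}(\xi)|\le\frac{Ca^2\theta}{(1+a\|\xi\|_I)^4}.
$$
Consequently,
$$
|\widehat{T_I}|\le C\sigma_IV_I|\widehat\mu|,\qquad\text{where }\ \sigma_I(\xi)=\frac{a^2(1+\|\xi\|_I^2)}{(1+a\|\xi\|_I)^4}.
$$
The functions $\sigma_I$ are moderate, since $a\le1$.

To check (5), fix $\alpha$ and $\xi\ne0$. At each scale, at most three intervals satisfy $\alpha\in2I$. For these intervals,
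$$
a\|\xi\|_I\asymp y_\theta:=\lambda^{-1/2}\bigl(|\xi\cdot\tau(\alpha)|\,\theta^{-1/2}+|\xi|\,\theta^{1/2}\bigr),\qquad
\sigma_I(\xi)\le a^2+C\min(y_\theta^2,y_\theta^{-2}).
$$
The sequence $y_\theta$ is a sum of one increasing and one decreasing geometric sequence. It therefore meets each range $[2^i,2^{i+1})$ a bounded number of times. Also $\sum_\theta a^2\le Cn^{-3/4}$. This proves (5), the case $\xi=0$ following by continuity.

Proposition 3.3 now yields
$$
\sum_I\|T_I\|_2^2\le C\int|\widehat\mu|^2\Bigl(\sum_I\sigma_IV_I\Bigr)^2\le CD .
$$
At a fixed scale, $\sum_I\ell_I\ge2\pi$. The intervals with $\ell_I<64Ra$ account for at most $Ca/\theta\le Cn^{-1/8}$ of this sum. By Lemma 3.4, each scale contributes at least $c$ to $\sum_I\|T_I\|_2^2$. There are at least $c\log n$ scales. ∎

### 3.5 The polygonal term

An arc also gives a bound without zeros, at frequencies too low to oscillate along it. For an interval $I$ put
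$$
L_I=S(5I),\qquad B_I=\Bigl\{\|\xi\|_I\le\frac1{10L_I}\Bigr\},\qquad
v_I(\xi)=\frac{\theta_I\ell_I^2}{(1+\operatorname{dist}(\xi,B_I))^2}.
$$
The set $B_I$ is a parallelogram of area $1/(50\theta_IL_I^2)$, and the functions $v_I$ are moderate.

**Lemma 3.6.** *For $\xi=\rho u(\varphi)\ne0$,*
$$
v_I(\xi)\le CV_I(\xi)+CM(\xi)\,\mathbf 1\{\varphi\in3I\text{ or }\varphi+\pi\in3I\}.
$$

*Proof.* Write $\theta,\ell,L$ without subscripts. If $\xi\notin2B_I$, then $\operatorname{dist}(\xi,B_I)\ge\|\xi\|_I/4$. The claim follows from $V_I(\xi)\ge\theta\ell^2/(4+4\|\xi\|_I^2)$.

Now let $\xi\in2B_I$. By (4),
$$
\int_{5I}|\xi\cdot\tau(\alpha)|\,dS(\alpha)\le1. \tag{9}
$$
Suppose that neither $\varphi$ nor $\varphi+\pi$ lies in $3I$. On $2I$, the function $\xi\cdot\tau(\alpha)$ then has constant sign and modulus at least $c\|\xi\|_I$. Hence $c\ell\|\xi\|_I\le|\xi\cdot z_\beta|\le1$, which gives $V_I(\xi)\ge c\theta\ell^2$.

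In the remaining case we may assume $\varphi\in3I$, since all the functions involved are even. By (9), $\rho s\le1$ on $5I$. We use the two estimates
$$
\int_{5I}\frac{s(\alpha)\,d\alpha}{\sin^2(\alpha-\varphi)}\ge\frac\ell3,\qquad
\int_{\{|\alpha-\varphi|<\pi/2\}\setminus5I}\frac{d\alpha}{\sin^2(\alpha-\varphi)}\le2\cot2\theta\le\frac1\theta. \tag{10}
$$
For the first, write $s(\alpha)$ as the integral of $|\sin(\alpha'-\varphi)|\,dS(\alpha')$ between $\varphi$ and $\alpha$, and apply Fubini's theorem. If $\alpha'\in I$, then $h=|\alpha'-\varphi|\le4\theta$. All $\alpha$ on the same side of $\varphi$ with $h\le|\alpha-\varphi|\le2h$ thus lie in $5I$. So $\alpha'$ receives weight at least $(\sin h)/(2h)\ge1/3$.

Let $\gamma=\rho\ell\theta/6$, which is at most $1/30$ by (4). The quantity
$$
\operatorname{Re}\bigl(e^{i\gamma}(1-e^{it})\bigr)=\cos\gamma-\cos(\gamma+t)
$$
is at least $\gamma t/2$ for $0\le t\le1$, and at least $-\gamma^2/2$ for all real $t$. By (10),
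$$
|G(\xi)|\ge\operatorname{Re}\bigl(e^{i\gamma}G(\xi)\bigr)\ge\frac{\gamma\rho\ell}6-\frac{\gamma^2}{2\theta}=\frac{\rho^2\theta\ell^2}{72}.
$$
Hence $v_I(\xi)\le72M(\xi)$. ∎

**Proposition 3.7.** *We have $D\ge c\,\kappa_n$.*

*Proof.* Consider any finite family of intervals whose dilates $5I$ have bounded overlap and which satisfy $|B_I|\ge64\pi^2\lambda$. By Lemma 3.6, Proposition 3.3 applies with $\sigma_I=1$ and $V=\sum_Iv_I$. Since $V^2\ge\sum_I\theta_I^2\ell_I^4\mathbf 1_{B_I}$, Lemma 2.2 gives
$$
D\ge cn\sum_I\frac{\theta_I\ell_I^4}{L_I^2}. \tag{11}
$$
The same bound follows for countable families. We construct a polygon and a suitable family together.

*The polygon.* For an angular interval $J$ with midpoint $m$, let
$$
\mathcal E(J)=\int_JS([\alpha,m])^2\,d\alpha,
$$
where $[\alpha,m]$ is the interval between the two angles. Put $\varepsilon=c_1/\lambda$, with an absolute constant $c_1\le1$ chosen below.

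Cut $[0,2\pi]$ from left to right into intervals $J_1,\dots,J_k$. End each one as soon as $\mathcal E(J)=\varepsilon$, or $|J|=\theta_0$, or $2\pi$ is reached. The process stops because $S$ has a bounded density. Every interval has $\mathcal E(J)\le\varepsilon$, and all but at most $2\pi/\theta_0+1$ have equality.

Let $P\supset K$ be the $2k$-gon whose outer normals are the endpoints and midpoints of these intervals and whose sides touch $K$. For $\alpha\in J$ with $\alpha<m$, the tangent ray from $x(\alpha)$ meets the tangent line at $x(m)$ after a distance
$$
\int_\alpha^m\frac{\sin(m-\alpha')}{\sin(m-\alpha)}\,dS(\alpha')\le S([\alpha,m]).
$$
The same holds for backward tangent rays when $\alpha>m$. These tangent segments cover $P\setminus K$, and the maps $(\alpha,r)\mapsto x(\alpha)\pm r\tau(\alpha)$ have Jacobian $r$. Therefore $|P\setminus K|\le\frac12\sum_i\mathcal E(J_i)\le k\varepsilon/2$, and
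$$
\kappa_n\le3k. \tag{12}
$$

*The family.* Take $J=[m-r,m+r]$ with $\mathcal E(J)=\varepsilon$. For $j\ge0$, let $Z_j^\pm$ be the parts of its two halves at distance between $2^{-j-1}r$ and $2^{-j}r$ from the nearer endpoint. Cut each of these zones into four equal intervals $I$.

Each $5I$ lies in the union of its own zone and the two adjacent zones. These dilates are thus contained in $J$ and have bounded overlap, and
$$
\sum_{I\subset J}\theta_IL_I^2\le C\sum_{I\subset J}\theta_I\ell_I^2. \tag{13}
$$
Put $b_j^\pm=S(Z_j^\pm)$. On $Z_j^\pm$, the quantity $S([\alpha,m])$ lies between $\sum_{i<j}b_i^\pm$ and $\sum_{i\le j}b_i^\pm$. Young's convolution inequality gives $\sum_j2^{-j}(\sum_{i\le j}b_i^\pm)^2\le C\sum_j2^{-j}(b_j^\pm)^2$. Hence, with absolute constants,
$$
\varepsilon=\mathcal E(J)\asymp r\sum_{j,\pm}2^{-j}(b_j^\pm)^2\asymp\sum_{I\subset J}\theta_I\ell_I^2. \tag{14}
$$

By (13) and (14), every $I$ satisfies $\theta_IL_I^2\le C\varepsilon$. Choose $c_1$ small enough that this implies $|B_I|\ge64\pi^2\lambda$. The Cauchy–Schwarz inequality gives
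$$
\sum_{I\subset J}\frac{\theta_I\ell_I^4}{L_I^2}\ge\frac{\bigl(\sum_{I\subset J}\theta_I\ell_I^2\bigr)^2}{\sum_{I\subset J}\theta_IL_I^2}\ge c\varepsilon .
$$
Apply (11) to the intervals from all such $J$ together. We obtain $D\ge c(k-2\pi/\theta_0-1)$. With (7) and (12), this proves the proposition. ∎

Propositions 3.5 and 3.7 together prove Theorem 3.1.

### 3.6 Sharpness

Every planar convex body $W$ has circumscribed polygons with at most $p$ sides and excess area $O(|W|p^{-2})$ [7]. Hence $\kappa_n(W,W)\le Cn^{1/3}$. The next theorem shows that Theorem 3.1 is sharp throughout this range.

**Theorem 3.8.** *There are absolute constants $c,C>0$ such that, for every $n\ge2$ and $1\le k\le n^{1/3}$, some convex polygon $W$ and some $n$ points in $W$ satisfy*
$$
ck\le\kappa_n(W,W)\le Ck,\qquad D(W,W)\le C(\log n+k).
$$
*For $k=1$, the polygon may be taken to be a square.*

The proof is given in Appendix A.

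### 3.7 Curved bodies

**Theorem 3.9.** *For every $R$-regular planar pair and every $n\ge1$, some $n$ points in $W$ satisfy $D\le C_R\sqrt n$. If $K$ has a $C^2$ boundary of positive curvature, then any $n$ points in $W$ satisfy $D\ge c(K,W)\sqrt n$.*

*Proof.* The upper bound is the standard stratified sampling argument. Choose independently one uniform point in each cell of a square grid with cell area $1/\lambda$. The number of points in a convex set $\Pi\subset W$ has mean $\lambda|\Pi|$. Its variance is at most $C\sqrt n$, because only cells meeting $\partial\Pi$ contribute.

Apply this to $W$ and to the sets $W\cap(K+t)$, and choose a realization by averaging. Adding or deleting at most $Cn^{1/4}$ points makes the number in $W$ exactly $n$ and preserves the bound.

For the lower bound, allow constants to depend on $K$ and $W$. Positive curvature gives $s(\alpha)\asymp(\alpha-\varphi)^2$ for $|\alpha-\varphi|<\pi/2$. For $\rho\ge1$, the range $|\alpha-\varphi|\le c\rho^{-1/2}$ then contributes at least $c\rho^{1/2}$ to $\operatorname{Re}G(\xi)$. Proposition 3.3 applies to $V=(1+|\xi|)^{-3/2}$. Lemma 2.2, used on a square of area $64\pi^2\lambda$, gives $D\ge cn^2n^{-3/2}$. ∎

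## 4 Discussion

### 4.1 Summary of established results

For every planar convex window and every $n\ge2$, the left endpoint of the null distribution of the statistic satisfies
$$
c\,\frac{\log n}n\le\min_{X_1,\dots,X_n}n\omega_W^2\le\frac C{\sqrt n},
$$
with absolute constants. Parallelograms attain the first order and ellipses attain the second. Theorem 3.1 refines the lower bound by the term $\kappa_n/n$. By Theorem 3.8, no larger order follows from $n$ and the order of magnitude of $\kappa_n$ alone.

### 4.2 Relationship to the literature

The closest earlier result is that of Beck [1]. For homothetic copies of an arbitrary planar convex body, he proved a lower bound of order $\sqrt{\log n}$ for the largest discrepancy. He also proved bounds in terms of approximation by inscribed polygons. The definition of $\kappa_n$ is modelled on that idea, with circumscribed polygons and a different balance between sides and area.

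Brandolini and Travaglini [4] obtained sharp mean square bounds on the torus for several classes of planar bodies. Beretti [2] studied oscillation between different orders. Brandolini, Colzani and Travaglini [3] treated smooth bodies in higher dimensions. All these works use dilations. We know of no earlier growing lower bound for the translates of an arbitrary planar convex body.

Several ingredients of the proof are borrowed:

- The Fourier approach and Lemma 2.2 come from Beck, Cassels and Montgomery [1, 12].
- The use of rectangles of area comparable to $1/n$ at logarithmically many aspect ratios is Roth's [14].
- Chord estimates for $\widehat{\mathbf 1_K}$ go back to Podkorytov [13], and their lower bounds are averaged over dilations [4].
- Appendix A combines Jarník's lattice polygons [8], Kendall's Parseval argument [9] and Davenport's use of badly approximable slopes [6].

The new steps are the additive bound of Proposition 3.3 and its applications in Lemmas 3.4 and 3.6.

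### 4.3 Limitations and future work

1. **Dimension.** The positivity in (2) is specific to the plane. We do not prove the bound $D\ge c(\log n)^{d-1}$ for translates of general convex bodies when $d\ge3$.
2. **Edge effects.** The translates that cross $\partial W$ are part of the definition of $D$. The grid example of Section 1 shows that they cannot be omitted.
3. **Individual windows.** The polygonal cost does not determine the minimum for each window. A disc and the polygons of Theorem 3.8 with $k=n^{1/3}$ both have $\kappa_n\asymp n^{1/3}$. Their minima have orders $n^{1/2}$ and $n^{1/3}$, respectively.

## 5 Conclusion

Averaging over the corners of a cube is the same as averaging over its translates, and this carries the origin-invariant CvM statistic to every convex window. In the plane, the translates of one convex body already force mean square discrepancy at least $c(\log n+\kappa_n)$, and both terms are sharp. In particular, no planar convex window allows a smaller order than the rectangle.

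## Appendix A Proof of Theorem 3.8

All constants here are absolute.

**The window.** Put $r=c_2\sqrt k$ with $c_2<1$ small. Let $Z$ be the Minkowski sum of the segments $[0,e]$, where $e$ runs through the primitive vectors of $\mathbb Z^2$ with $|e|\le r$, one from each pair $\pm e$. If $r<1$, let $Z=\{0\}$. For small $c_2$ we have $|Z|\le Cr^6<n$.

Let $Q_0$ be a unit square with sides parallel to $(1,\sqrt2)$ and $(-\sqrt2,1)$. Put $W=Z+bQ_0$, where $0<b\le\sqrt n$ is chosen so that $|W|=n$. Then $\lambda=1$. The polygon $W$ is centrally symmetric. Its sides are two translates of each $[0,e]$ and the four sides of $bQ_0$, suitably translated.

**The polygonal cost.** Taking $P=W$ gives $\kappa_n\le Ck$. If $r<1$, then $k$ is bounded and $\kappa_n\ge3\ge ck$.

Suppose $r\ge1$. Then $W$ has $N\ge cr^2$ lattice sides of length at least $r/2$. On each of them, erect an exterior isosceles triangle with base angles $r^{-2}$. These triangles have disjoint interiors, and each has area at least $1/16$.

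A convex polygon $P\supset W$ contains such a triangle unless one of its outer normals makes an angle less than $r^{-2}$ with the outer normal of the base. The normals of distinct lattice sides differ by at least $r^{-2}$, because nonzero lattice determinants have modulus at least one. Each side of $P$ therefore cuts at most two triangles. If $P$ has $p$ sides, then
$$
p+|P\setminus W|\ge p+\frac{N-2p}{16}\ge\frac N{16}\ge ck .
$$

**The pattern.** Let $y$ be uniform on $[0,1]^2$. For a convex polygon $\Pi$, let $\Delta_y(\Pi)=\#((\mathbb Z^2+y)\cap\Pi)-|\Pi|$. Parseval's identity and the divergence theorem give
$$
\mathbb E\,\Delta_y(\Pi)^2=\sum_{q\in\mathbb Z^2\setminus\{0\}}|\widehat{\mathbf 1_\Pi}(2\pi q)|^2,\qquad
|\widehat{\mathbf 1_\Pi}(2\pi q)|\le\sum_{\Gamma}E_\Gamma(q).
$$
Here $\Gamma$ runs through the sides of $\Pi$, and $E_\Gamma(q)=|q|^{-1}\bigl|\int_\Gamma e^{-2\pi iq\cdot x}\,|dx|\bigr|$. A side of length $l$ and unit direction $v$ satisfies
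$$
E_\Gamma(q)\le|q|^{-1}\min(l,|q\cdot v|^{-1}). \tag{15}
$$

Take $\Pi=W\cap(W+t)$, with $t$ not parallel to a side of $W$. Every chord of $\Pi$ in the direction $t$ begins on $\partial(W+t)$ and ends on $\partial W$. Thus $\partial\Pi$ consists of one arc from each boundary, and at most four of its sides are incomplete. We estimate three kinds of sides.

*Complete lattice sides.* For a translate of $[0,e]$, the term $E_\Gamma(q)$ vanishes unless $q=je^\perp$ for a nonzero integer $j$, where it equals $1/|j|$. Different directions have disjoint supports, and each direction occurs at most twice. The sum of all these terms has squared $\ell^2$ norm at most $Ck$.

*Incomplete lattice sides.* There are at most four, each of length at most $r$. The sum of $|q|^{-2}$ over the nonzero lattice points in any strip of width one is bounded. Summing (15) over the strips $j\le q\cdot v<j+1$ gives $\sum_qE_\Gamma(q)^2\le C(1+r^2)\le Ck$.

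*Sides of irrational slope.* There are at most four, each of length $l\le\sqrt n$. Their directions satisfy $|q\cdot v|\ge c/|q|$ for all lattice points $q\ne0$. On $2^i\le|q|<2^{i+1}$, the values $q\cdot v$ are therefore $c2^{-i}$-separated from each other and from zero. By (15), this annulus contributes at most
$$
C4^{-i}\sum_{j\ge1}\min(l,2^i/j)^2\le C\min(1,l2^{-i})
$$
to $\sum_qE_\Gamma(q)^2$. The sum over $i$ is at most $C\log n$.

It follows that $\mathbb E\,\Delta_y(W\cap(W+t))^2\le C(\log n+k)$ for almost every $t$. The same estimates apply to $\Pi=W$. Since $|W-W|=4n$, there is a shift $y$ with
$$
\frac1n\int\Delta_y\bigl(W\cap(W+t)\bigr)^2dt+\Delta_y(W)^2\le C(\log n+k).
$$
Take the points of $\mathbb Z^2+y$ in $W$, and add or delete $|\Delta_y(W)|$ points to leave exactly $n$. Every count changes by at most $|\Delta_y(W)|$. The resulting pattern has $D(W,W)\le C(\log n+k)$. ∎

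## References

[1] J. Beck, Irregularities of distribution. II. *Proc. London Math. Soc.* (3) 56 (1988), 1–50.

[2] T. Beretti, Polynomial-order oscillations in geometric discrepancy. arXiv:2601.02335.

[3] L. Brandolini, L. Colzani and G. Travaglini, Irregularities of distribution and Fourier transforms of multi-dimensional convex bodies. arXiv:2503.00973.

[4] L. Brandolini and G. Travaglini, Irregularities of distribution and geometry of planar convex sets. *Adv. Math.* 396 (2022); arXiv:2104.12017.

[5] F. Clément, N. Kirk, A. B. Owen and T. K. Rusch, On the optimization of discrepancy measures. arXiv:2508.04926.

[6] H. Davenport, Note on irregularities of distribution. *Mathematika* 3 (1956), 131–135.

[7] L. Fejes Tóth, *Lagerungen in der Ebene, auf der Kugel und im Raum*. Springer, 1953.

[8] V. Jarník, Über die Gitterpunkte auf konvexen Kurven. *Math. Z.* 24 (1926), 500–518.

[9] D. G. Kendall, On the number of lattice points inside a random oval. *Quart. J. Math.* 19 (1948), 1–26.

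[10] V. N. Logvinenko and Yu. F. Sereda, Equivalent norms in spaces of entire functions of exponential type. *Teor. Funkcii Funkcional. Anal. i Priložen.* 20 (1974), 102–111. See also O. Kovrijkine, *Proc. Amer. Math. Soc.* 129 (2001), 3037–3047.

[11] M. Mandap, Weak convergence and Gaussian limits for a general-dimensional origin-invariant Cramér–von Mises statistic. arXiv:2605.19164.

[12] H. L. Montgomery, *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. CBMS 84, American Mathematical Society, 1994.

[13] A. N. Podkorytov, On the asymptotics of the Fourier transform on a convex curve. *Vestnik Leningrad Univ. Math.* 24 (1991), 57–65.

[14] K. F. Roth, On irregularities of distribution. *Mathematika* 1 (1954), 73–79.

[15] G. Travaglini and M. R. Tupputi, A characterization theorem for the $L^2$-discrepancy of integer points in dilated polygons. *J. Fourier Anal. Appl.* 22 (2016), 675–693.

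[16] D. L. Zimmerman, A bivariate Cramér–von Mises type of test for spatial randomness. *Appl. Statist.* 42 (1993), 43–54.
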